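\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathrm G}
\newcommand{\kk}{\mathbf k}
\newcommand{\lv}{\mathbf l}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Exact convergence rates for the quantum central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Cushen and Hudson, the $n$-fold convolution of a centred $m$-mode state $\rho$ with finite second moments converges to a Gaussian state $\rho_\G$. We find the order of this convergence, up to constants depending on the state, for every non-Gaussian $\rho$ covered by their theorem. In each Schatten norm the distance has the exact order $\delta_n=n\sup_{|z|\le n^{-1/2}}|\chi_\rho(z)-\chi_{\rho_\G}(z)|$, where $\chi$ denotes the characteristic function. The relative entropy has the exact order of $\delta_n^2$ plus a term describing one large random displacement of $\rho_\G$. These results give necessary and sufficient conditions for all polynomial rates. For example, the relative entropy is $O(1/n)$ if and only if the probability of finding more than $R$ photons in $\rho$ is $O(R^{-2}\log R)$, which is weaker than finiteness of fourth moments. For each $1<\alpha<\infty$ we also characterise the states for which the sandwiched R\'enyi divergence of order $\alpha$ tends to zero, and for these states we compute its leading term. As an application, a cascade of $n$ beam splitters with environment $\rho$ and fixed total transmissivity in $(0,1)$ approaches its Gaussian limit in diamond norm at the exact rate $\delta_n$.
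\end{abstract}

\tableofcontents

\section{Introduction}

The Berry--Esseen theorem bounds the error in the classical central limit theorem by a multiple of $n^{-1/2}$ when third moments are finite. For a particular distribution the true error may be much smaller, and without third moments it may be much larger. A finer theory, due among others to Ibragimov~\cite{Ibr}, Rozovskii~\cite{Roz} and Hall~\cite{Hall}, replaces sufficient moment conditions by two-sided estimates and by characterisations of the distributions that achieve a given rate. Our aim is a theory of this kind for bosonic quantum systems.

In the quantum central limit theorem (QCLT) of Cushen and Hudson~\cite{CH}, $n$ copies of an $m$-mode state $\rho$ are mixed in a balanced interferometer and one output is kept. If $\rho$ is centred and has finite second moments, the output $\rho^{\boxplus n}$ tends to the Gaussian state $\rho_\G$ with the same covariance matrix. Rates were obtained by Becker, Datta, Lami and Rouz\'e~\cite{BDLR}. Under a third-order moment condition they proved the bound $O(n^{-1/2})$ in Hilbert--Schmidt norm and $O(n^{-1/(2m+2)})$ in trace norm. Beigi and Mehrabi~\cite{BM} reached $O(n^{-1/2})$ in trace norm with moments of order $\max\{3,2m\}$, and $O(1/n)$ in relative entropy under a Poincar\'e inequality. Beigi, Goodarzi and Mehrabi~\cite{BGM} reduced these hypotheses to moments of order $3$ and $4+\varepsilon$, respectively (order $4$ if $m=1$). All of these are upper bounds, whose sharpness is shown on examples. A qualitative extension of the QCLT to channels appears in~\cite{MLW}.

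In this paper we prove matching upper and lower bounds for each non-Gaussian state, assuming only what Cushen and Hudson assume. A single number $\delta_n$, read off from the characteristic function near the origin, gives the order of $\rho^{\boxplus n}-\rho_\G$ in all Schatten norms (Theorem~\ref{thm:norm}). The relative entropy requires one more term, which reflects the tails of $\rho$ (Theorem~\ref{thm:ent}). Neither estimate has an additive remainder, so they apply however slow or fast the convergence is. They contain the rates quoted above, and they identify all states that achieve a prescribed polynomial rate (Corollaries~\ref{cor:norm} and~\ref{cor:ent}). The bounds hold for large $n$, and their constants depend on $\rho$; we claim no uniformity in $\rho$ or $m$.

We then turn to the sandwiched R\'enyi divergences of finite order $\alpha>1$. These are stronger than the relative entropy, and the QCLT can fail for them even when $\rho$ contains at most two photons. Theorem~\ref{thm:renyi} gives a necessary and sufficient condition for convergence and, under that condition, the exact asymptotics. It is the quantum counterpart of a theorem of Bobkov, Chistyakov and G\"otze~\cite{BCG19}.

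As an application we consider the model of an optical fibre introduced in~\cite{BDLR}, a cascade of $n$ beam splitters with environment $\rho$. Its diamond distance from the limiting Gaussian channel also has the exact order $\delta_n$ (Theorem~\ref{thm:cascade}).

Several of our tools have precedents. We approximate the error by a term linear in $\rho-\rho_\G$, in the spirit of Hall's leading-term approach~\cite{Hall}, using the telescoping sums of Lindeberg and Bergstr\"om. We bound trace norms by integrals of Gaussian-windowed Fourier transforms, as is done in time--frequency analysis~\cite{GH}. The useful point here is that a Gaussian window splits among the $n$ inputs. Each factor is then controlled by the energy alone, and no higher moments or truncations of the state are needed. Comparing the relative entropy with the Kubo--Mori metric is a known technique, see~\cite{GR}. The scale $n\log n$ that governs the entropic rate was found in the classical case in~\cite{BCG13}. The form of the R\'enyi criterion, and its link with a critical Gaussian moment, come from~\cite{BCG19}. The compatibility of Gaussian weights with beam splitters was exploited in~\cite{CE}.

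\medskip\noindent\textbf{Layout of the paper:} Section~\ref{sec:not} fixes notation, and Section~\ref{sec:CH} records the known theorems. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:loc} develops the estimates on characteristic functions. Sections~\ref{sec:norm}, \ref{sec:ent} and~\ref{sec:renyi} treat norms, the relative entropy and R\'enyi divergences, and Section~\ref{sec:cascade} treats the cascade.

\section{Notation and Definitions}\label{sec:not}

\subsection{Mathematical notation}

We work on $L^2(\RR^m)$, with annihilation operators $a_j$, photon number $H=\sum_ja_j^\dagger a_j$ and Fock basis $\ket\kk$, $\kk\in\mathbb N_0^m$. A state $\rho$ has finite moments of order $r$ if $\tr[\rho H^{r/2}]<\infty$. Schatten norms are written $\|\cdot\|_p$. They are all dominated by
\[
\|T\|_\W=\big\|(1+H)^{1/2}\,T\,(1+H)^{1/2}\big\|_1 ,
\]
which is equivalent to the second-order bosonic Sobolev norm of~\cite{BDLR}.

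For $z,x\in\CC^m$ we put $z\cdot x=\sum_jz_jx_j$. Integrals, monomials $x^\gamma$ and derivatives $\partial^\gamma$ refer to the real coordinates of $\CC^m\cong\RR^{2m}$. The positive constants $c,C$ may change from line to line. They may depend on $\rho$ and on fixed parameters, but not on $n$. We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$ for all large $n$.

For positive trace class operators we use Lindblad's form of the relative entropy,
\[
D(\sigma\|\omega)=\tr[\sigma(\log\sigma-\log\omega)-\sigma+\omega]\ge0 ,
\]
with natural logarithms. It does not increase under measurements. Moreover, $D(P\sigma P\|P\omega P)\to D(\sigma\|\omega)$ along any sequence of finite rank projections increasing to the identity~\cite{Lin}. For states, Pinsker's inequality reads $D(\sigma\|\omega)\ge\frac12\|\sigma-\omega\|_1^2$.

Let $1<\alpha<\infty$ and $s=1-1/\alpha$. The sandwiched R\'enyi divergence~\cite{MDSFT,WWY,Jen} of a state $\sigma$ from a faithful state $\omega$ is
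\[
\widetilde D_\alpha(\sigma\|\omega)=\frac1{\alpha-1}\log\tr T^\alpha
\qquad\text{if }\sigma=\omega^{s/2}T\omega^{s/2}\text{ with }\|T\|_\alpha<\infty ,
\]
and is $+\infty$ if there is no such $T$. When $T$ exists, it is unique and positive.

\subsection{Phase space formalism}

Let $\D(z)=\exp(z\cdot a^\dagger-\bar z\cdot a)$, and let $\ket x=\D(x)\ket0$ be the coherent states. For a trace class operator $T$, the characteristic function, the Husimi function and the displaced operator are
\[
\chi_T(z)=\tr[T\D(z)],\qquad q_T(x)=\pi^{-m}\bra xT\ket x,\qquad T[x]=\D(x)T\D(x)^\dagger .
\]
Put $e_z(x)=\exp(z\cdot\bar x-\bar z\cdot x)$. As $z$ ranges over the unit ball, these are the plane waves on $\RR^{2m}$ of frequency at most $2$. The Fourier transform of a measure or density $\mu$ is $\hat\mu(z)=\int e_z\,d\mu$. The Weyl relations give
\begin{equation}\label{eq:basic}
\chi_{T[x]}(z)=e_z(x)\chi_T(z),\qquad
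\hat q_T(z)=\chi_T(z)e^{-|z|^2/2},\qquad
\chi_{\D(z/2)T\D(z/2)}(\zeta)=\chi_T(z+\zeta).
\end{equation}
For a state $\sigma$, the function $q_\sigma$ is the probability density of the outcome of heterodyne detection. Let $R_\xi=\xi\cdot a^\dagger+\bar\xi\cdot a$ be a quadrature. By~\eqref{eq:basic},
\begin{equation}\label{eq:quad}
\text{law of }2\operatorname{Re}(\xi\cdot\bar x)\text{ under }q_\sigma
\;=\;(\text{law of }R_\xi\text{ in }\sigma)*\mathrm N(0,|\xi|^2).
\end{equation}

\subsection{Quantum convolution}

The convolution $\omega\boxplus_\lambda\sigma$ is the state with characteristic function $\chi_\omega(\sqrt\lambda z)\chi_\sigma(\sqrt{1-\lambda}\,z)$. By iteration, positive weights $\theta=(\theta_1,\dots,\theta_n)$ with $\sum_j\theta_j^2=1$ define a state $\rho^{\boxplus\theta}$ with
\[
\chi_{\rho^{\boxplus\theta}}(z)=\prod\nolimits_j\chi_\rho(\theta_jz).
\]
Equal weights give $\rho^{\boxplus n}$. We call $\theta$ \emph{$\Lambda$-balanced} if $\Lambda^{-1}\le\sqrt n\,\theta_j\le\Lambda$ for all $j$.

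The Gaussification $\rho_\G$ is the Gaussian state with the first and second moments of $\rho$; in formulae we often write $\tau=\rho_\G$. We say that a centred $\rho$ is in \emph{reduced Williamson form} if $\tau$ is a product of thermal states with mean photon numbers $N_j>0$. Then $\tau\ket\kk=t_\kk\ket\kk$, where
\[
t_\kk=\prod\nolimits_j(N_j+1)^{-1}e^{-\beta_jk_j},\qquad e^{\beta_j}=1+1/N_j .
\]
For the study of divergences this form is no restriction. A symplectic unitary, which commutes with convolution, makes $\tau$ thermal~\cite{BDLR}. A mode with $N_j=0$ is then a vacuum tensor factor of $\rho$, of $\rho^{\boxplus n}$ and of $\tau$, and can be discarded.

\section{The Cushen--Hudson theorem and known rates}\label{sec:CH}

\begin{thm}[\cite{CH,BDLR,BGM}]\label{thm:known}
Let $\rho$ be a centred $m$-mode state with finite second moments. Then $\|\rho^{\boxplus n}-\rho_\G\|_1\to0$. Furthermore:
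\begin{enumerate}
\item[(a)] If $\chi_\rho$ is of class $C^{2+\eta}$ near $0$, with $0<\eta\le1$, then $\|\rho^{\boxplus n}-\rho_\G\|_2=O(n^{-\eta/2})$. If it is of class $C^4$ near $0$ and its third derivatives vanish at $0$, the rate is $O(1/n)$~\cite[Theorems 6 and 7]{BDLR}.
\item[(b)] If $\rho$ has finite third moments, then $\|\rho^{\boxplus n}-\rho_\G\|_1=O(n^{-1/2})$~\cite[Theorem 1]{BGM}.
\item[(c)] If $\rho$ has finite moments of some order greater than $4$ (order $4$ suffices if $m=1$), then $D(\rho^{\boxplus n}\|\rho_\G)=O(1/n)$~\cite[Theorem 2]{BGM}.
\end{enumerate}
\end{thm}

We quote this theorem for comparison; our proofs do not use it.

\section{Main results}\label{sec:main}

If $\rho$ is Gaussian and centred, then $\rho^{\boxplus n}=\rho_\G$ for all $n$. We therefore assume from now on:
\begin{quote}
\textbf{(A)} $\rho$ is a centred, non-Gaussian $m$-mode state with $\tr[\rho H]<\infty$.
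\end{quote}
Let $X$ and $Z$ be random vectors with densities $q_\rho$ and $q_\tau$. They are centred and have the same covariance, and $Z$ is Gaussian. Our basic quantity is
\begin{equation}\label{eq:delta}
\delta_n=n\sup_{|z|\le n^{-1/2}}\big|\chi_\rho(z)-\chi_{\rho_\G}(z)\big| .
\end{equation}
By~\eqref{eq:basic}, the two characteristic functions are $C^2$ and agree to second order at $0$. Hence $\delta_n\to0$.

\subsection{Exact rate in norm}

\begin{thm}[Two-sided quantum Berry--Esseen theorem]\label{thm:norm}
Assume \textup{(A)} and let $\Lambda\ge1$. There are $c,C,n_0$, depending only on $\rho$ and $\Lambda$, such that for all $n\ge n_0$, all $\Lambda$-balanced $\theta$ and all $1\le p\le\infty$,
\begin{equation}\label{eq:main}
c\,\delta_n\le\|\rho^{\boxplus\theta}-\rho_\G\|_p\le\|\rho^{\boxplus\theta}-\rho_\G\|_\W\le C\,\delta_n .
\end{equation}
In particular, $\|\rho^{\boxplus n}-\rho_\G\|_p\asymp\delta_n$. The leading term of the error is given by
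\begin{equation}\label{eq:lead}
\Big\|\rho^{\boxplus\theta}-\rho_\G-\sum\nolimits_j\big(\rho_\G\boxplus_{1-\theta_j^2}\rho-\rho_\G\big)\Big\|_\W\le C\,\delta_n^2 .
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:norm}. Since the supremum in~\eqref{eq:delta} is monotone in the radius, we obtain at once:

\begin{cor}\label{cor:norm}
Assume \textup{(A)}, and let $\eta>0$ and $1\le p\le\infty$. Then $\|\rho^{\boxplus n}-\rho_\G\|_p=O(n^{-\eta/2})$ if and only if $\chi_\rho(z)-\chi_{\rho_\G}(z)=O(|z|^{2+\eta})$ as $z\to0$.
\end{cor}

By Taylor's formula this contains Theorem~\ref{thm:known}(a) and (b), and it upgrades (a) to the trace norm.

\subsection{Exact rate in relative entropy}

Heterodyne outcomes larger than $\sqrt n$ make a separate contribution to the relative entropy. Define
\begin{equation}\label{eq:J}
\Pi_n=n\,\E\big[\tau[X/\sqrt n]\,;\,|X|^2>n\big],\qquad J_n=D(\tau+\Pi_n\|\tau),
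\end{equation}
where $\E[\,\cdot\,;B]$ denotes the expectation restricted to the event $B$. Thus $\Pi_n$ is an unnormalised mixture of displaced copies of $\rho_\G$, and no $n$-fold convolution is involved. We also use the tail energy $\mathcal E(R)=\E[|X|^2;|X|^2>R]$.

\begin{thm}[Two-sided entropic QCLT]\label{thm:ent}
Assume \textup{(A)}, with $\rho$ in reduced Williamson form. Then
\begin{equation}\label{eq:ent}
D(\rho^{\boxplus n}\|\rho_\G)\asymp\delta_n^2+J_n .
\end{equation}
Moreover, for all large $n$ and all $R\ge1$, with constants depending only on $\rho$,
\begin{equation}\label{eq:Jbounds}
c\,\mathcal E(nR)-Ce^{-cR}\le J_n\le C\,\mathcal E(nR)+Ce^{CR}\,\mathcal E(n)^2 .
\end{equation}
\end{thm}

\begin{cor}\label{cor:ent}
Assume \textup{(A)} and let $\eta>0$. Then $D(\rho^{\boxplus n}\|\rho_\G)=O(n^{-\eta})$ if and only if both of the following hold:
\begin{enumerate}
\item[(a)] $\tr[\rho\,1_{H>R}]=O\big(R^{-1-\eta}(\log R)^\eta\big)$ as $R\to\infty$;
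\item[(b)] the derivatives of $\chi_\rho$ and $\chi_{\rho_\G}$ at $0$ agree at all orders less than $2+\eta$.
\end{enumerate}
Condition (b) is automatic for $\eta\le1$. In particular,
\[
D(\rho^{\boxplus n}\|\rho_\G)=O(1/n)\iff\tr[\rho\,1_{H>R}]=O(R^{-2}\log R).
\]
\end{cor}

Finite fourth moments imply the last condition by Markov's inequality, so this contains Theorem~\ref{thm:known}(c). The condition also holds for the one-mode state proportional to $\sum_k(k+1)^{-3}\log(k+2)\ket k\bra k$, whose fourth moment is infinite. Both results are proved in Section~\ref{sec:ent}.

\subsection{Convergence in R\'enyi divergence}

Fix $1<\alpha<\infty$ and $s=1-1/\alpha$. Let $\tau^{(s)}=\tau^s/\tr\tau^s$, which is $\rho_\G$ with its temperature multiplied by $\alpha/(\alpha-1)$. For a state $\sigma$ we compare the Laplace transforms of quadratures through
\[
\Psi_\sigma(\xi)=\frac{\tr[\sigma\,e^{R_\xi}]}{\tr[\tau^{(s)}e^{R_\xi}]}\in(0,\infty],\qquad\xi\in\CC^m .
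\]

\begin{thm}[R\'enyi QCLT]\label{thm:renyi}
Assume \textup{(A)}, with $\rho$ in reduced Williamson form, and let $1<\alpha<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\widetilde D_\alpha(\rho^{\boxplus n}\|\rho_\G)\to0$;
\item[(ii)] $\Psi_\rho(\xi)<1$ for all $\xi\ne0$, and $\Psi_\rho\in L^p(\CC^m)$ for some $p<\infty$.
\end{enumerate}
Suppose they hold. Let $\kappa_\gamma$ be the cumulants of $X$, let $d\ge3$ be the lowest order beyond two at which one of them is nonzero, and put $A=\sum_{|\gamma|=d}\frac{\kappa_\gamma}{\gamma!}\,\partial_x^\gamma\tau[x]\big|_{x=0}$. Then
\begin{equation}\label{eq:renyi}
\lim_{n\to\infty}n^{d-2}\,\widetilde D_\alpha(\rho^{\boxplus n}\|\rho_\G)
=\frac{\alpha}{2(\alpha-1)}\sum_{\kk,\lv}\frac{t_\lv^{-s}-t_\kk^{-s}}{t_\kk^{1/\alpha}-t_\lv^{1/\alpha}}\,|\bra\kk A\ket\lv|^2\in(0,\infty),
\end{equation}
where the quotient means $(\alpha-1)/t_\kk$ if $t_\kk=t_\lv$.
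\end{thm}

Thus the divergence is $O(1/n)$ whenever it tends to zero. The proof, in Section~\ref{sec:renyi}, also shows that the integrability condition holds as soon as the divergence is finite for one $n$.

\subsection{Application to cascades of beam splitters}

Let $\mathcal N_{\rho,\lambda}(\omega)=\omega\boxplus_\lambda\rho$. The cascade channel of~\cite{BDLR} is the $n$-fold composition $\mathcal N^{\,n}_{\rho,\lambda^{1/n}}$.

\begin{thm}\label{thm:cascade}
Assume \textup{(A)} and fix $0<\lambda<1$. Then
$\big\|\mathcal N^{\,n}_{\rho,\lambda^{1/n}}-\mathcal N_{\rho_\G,\lambda}\big\|_\diamond\asymp\delta_n$.
\end{thm}

If $\chi_\rho$ is $C^3$ near the origin, this gives $O(n^{-1/2})$ in place of the bound $O(n^{-1/(2m+2)})$ of~\cite[Theorem 12]{BDLR}.

\section{Localised characteristic functions: Proofs}\label{sec:loc}

For a function $F$ on $\CC^m$, a point $z$ and a parameter $r\ge0$, define
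\[
\|F\|_{z,r}=\int(1+|x|)^2\,d|\mu|(x)\qquad\text{if}\quad F(z+\zeta)\,e^{-r|\zeta|^2/2}=\hat\mu(\zeta)
\]
for a complex measure $\mu$, and $\|F\|_{z,r}=\infty$ if there is no such measure. The weight $(1+|x|)^2$ is submultiplicative, so
\begin{equation}\label{eq:alg}
|F(z)|\le\|F\|_{z,r},\qquad\|F_1F_2\|_{z,r_1+r_2}\le\|F_1\|_{z,r_1}\|F_2\|_{z,r_2}.
\end{equation}
Taking $F_2=1$ shows that $\|F\|_{z,r'}\le C\|F\|_{z,r}$ whenever $r\le r'\le3$.

\begin{lemma}\label{lem:synth}
Every trace class operator satisfies $\|T\|_\W\le C\int(1+|z|)^2\,\|\chi_T\|_{z,3}\,dz$.
\end{lemma}

\begin{proof}
Assume the integral is finite. Let $\mu_z$ be the measure in the definition of $\|\chi_T\|_{z,3}$; by Fourier inversion it has a density that is jointly continuous in $(z,x)$. We have
\[
\chi_T(\zeta)=(2/\pi)^m\int\chi_T(\zeta)e^{-2|\zeta-z|^2}dz=(2/\pi)^m\int\hat\mu_z(\zeta-z)\,e^{-|\zeta-z|^2/2}\,dz .
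\]
By~\eqref{eq:basic}, $e^{-|\zeta-z|^2/2}$ is the characteristic function of $V_z=\ket{-z/2}\bra{z/2}$. Hence
\[
T=(2/\pi)^m\iint e_{-z}(x)\,V_z[x]\,d\mu_z(x)\,dz ,
\]
since both sides have the same characteristic function. Finally, $\|\ket u\bra v\|_\W^2=(1+|u|^2)(1+|v|^2)$ for coherent states, so $\|V_z[x]\|_\W\le(1+|z|)^2(1+|x|)^2$.
\end{proof}

The next lemma controls one localised factor by the energy. Its first inequality is an instance of a known bound on the Hellinger affinity in terms of means and variances (cf.~\cite{Nis}); we include the short argument.

\begin{lemma}\label{lem:aff}
Let $\sigma$ be a centred state with $E=\int|x|^2q_\sigma<\infty$, and let $z\in\CC^m$. Then $\zeta\mapsto\chi_\sigma(z+\zeta)e^{-|\zeta|^2/2}$ is the Fourier transform of a function bounded in modulus by
\[
p(x)=\sqrt{q_\sigma(x-z/2)\,q_\sigma(x+z/2)} ,
\]
and
\[
\int p\le\Big(1+\frac{|z|^2}{4E}\Big)^{-1/2},\qquad\Big|\int x\,p\,\Big|\le2E|z|,\qquad\int|x|^2p\le E+\frac{|z|^2}4 .
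\]
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, the function in question is the Husimi function of $\D(z/2)\sigma\D(z/2)$. Its modulus is $\pi^{-m}|\bra{x-z/2}\sigma\ket{x+z/2}|$, which is at most $p(x)$ by the Cauchy--Schwarz inequality.

Let $f_\pm=\sqrt{q_\sigma(\cdot\mp z/2)}$ and $b=\int p=\int f_+f_-$. We have $\int(x\mp z/2)f_\pm^2=0$ and $\|f_\mp-bf_\pm\|_{L^2}^2=1-b^2$. Therefore
\[
\Big|\int(x\mp z/2)\,p\,\Big|=\Big|\int(x\mp z/2)f_\pm\,(f_\mp-bf_\pm)\Big|\le\sqrt{E(1-b^2)} .
\]
Subtracting the two integrals gives $b|z|\le2\sqrt{E(1-b^2)}$, which is the first inequality. Adding them gives $|\int xp|\le\sqrt{2E(1-b)}$. The second inequality follows because $b\ge|\chi_\sigma(z)|\ge\operatorname{Re}\hat q_\sigma(z)\ge1-2E|z|^2$. The third follows from $p\le(f_+^2+f_-^2)/2$.
\end{proof}

\begin{lemma}\label{lem:prod}
Fix $K>0$ and $\Lambda\ge1$. Let $\theta$ be $\Lambda$-balanced, and let $M(z)=\prod_{j\in S}\chi_{\sigma_j}(\theta_jz)$, where $S\subseteq\{1,\dots,n\}$, $|S|\ge n-2$ and each $\sigma_j$ is $\rho$ or $\tau$. If $n\ge2K+8$, then
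\[
\|M\|_{z,1}\le C(1+|z|)^{-K}\qquad\text{for all }z .
\]
\end{lemma}

\begin{proof}
The number $E$ is the same for $\rho$ and $\tau$. Apply Lemma~\ref{lem:aff} to $\sigma_j$ at the point $\theta_jz$. It gives a complex density bounded by a function $p_j$ with
\[
\int p_j\le b:=\big(1+|z|^2/(4E\Lambda^2n)\big)^{-1/2}.
\]
Put $r=\sum_{j\in S}\theta_j^2\le1$. Then
\[
M(z+\zeta)e^{-r|\zeta|^2/2}=\prod_{j\in S}\chi_{\sigma_j}(\theta_jz+\theta_j\zeta)\,e^{-|\theta_j\zeta|^2/2}.
\]
This is the Fourier transform of the image of the product of those densities under the map $(x_j)\mapsto\sum_j\theta_jx_j$. Expanding the square below, we get
\[
\|M\|_{z,r}\le2\int\Big(1+\Big|\sum_{j\in S}\theta_jx_j\Big|^2\Big)\prod_{j\in S}p_j(x_j)\,dx_j
\le2b^{n-4}\Big(1+E+\frac{|z|^2}4+4E^2|z|^2\Big).
\]
Now $b^{n-4}\le(1+c|z|^2/n)^{-n/4}$. The right side decreases with $n$, so for $n\ge2K+8$ it is at most $C(1+|z|)^{-K-4}$.
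\end{proof}

\section{Exact rate in norm: Proofs}\label{sec:norm}

We first show that low frequencies control the difference between $X$ and $Z$ on all smooth test functions. We then replace the inputs by Gaussian ones, one at a time. Throughout, $\Lambda$ is fixed and all estimates are uniform over $\Lambda$-balanced $\theta$.

\subsection{Preliminary steps}

For a Borel function $F$ from $\CC^m$ to a separable Banach space, put
\[
\ell_n(F)=n\,\E\big[F(X/\sqrt n)-F(Z/\sqrt n)\big].
\]
Let $k\ge4$ be even. Call $F$ \emph{$k$-admissible} if $\|F(x)\|\le(1+|x|)^2$ everywhere and the restriction of $F$ to the closed unit ball is $C^k$, with $\|\partial^\gamma F\|\le1$ for $|\gamma|\le k$. Set
\[
\psi_k(x)=\min\{|x|^2,|x|^k\},\qquad
\varepsilon(\theta)=\sup_{|z|\le1}\Big|\sum\nolimits_j(\hat q_\rho-\hat q_\tau)(\theta_jz)\Big| .
\]
For equal weights, $\varepsilon(\theta)\le\delta_n$.

\begin{lemma}\label{lem:test}
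For every $k$-admissible $F$,
\[
n\,\E\psi_k(X/\sqrt n)+\|\ell_n(F)\|\le C\big(\varepsilon(\theta)+n^{1-k/2}\big),
\]
where $C$ depends only on $\rho,\Lambda,k$.
\end{lemma}

\begin{proof}
For a function $P$ write $P^\theta(x)=\frac1n\sum_jP(\sqrt n\,\theta_jx)$. Suppose $P$ is a polynomial of degree at most two plus a finite sum $\sum_ic_ie_{z_i}$ with $|z_i|\le1$. Since $X$ and $Z$ have the same first and second moments,
\begin{equation}\label{eq:trig}
|\ell_n(P^\theta)|\le\varepsilon(\theta)\sum\nolimits_i|c_i| .
\end{equation}
In real coordinates, the function
\[
P(x)=\sum_{i=1}^{2m}\int_0^{x_i}(x_i-u)\sin^{k-2}(u/k)\,du
\]
has this form. Its $i$th term is positive for $x_i\ne0$, and is asymptotic to a positive multiple of $x_i^k$ at $0$ and of $x_i^2$ at infinity. Thus $c\psi_k\le P^\theta\le C\psi_k$. As $n\E\psi_k(Z/\sqrt n)\le Cn^{1-k/2}$, inequality~\eqref{eq:trig} gives the bound on $n\E\psi_k(X/\sqrt n)$.

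The Taylor polynomials of degree $k-1$ at $0$ of the functions $e_z$, $|z|\le1$, span all polynomials of degree less than $k$. Indeed, a linear functional annihilating them defines a polynomial in $z$ and $\bar z$ that vanishes on a ball, so the functional is zero. For each $|\gamma|<k$ we can therefore fix a finite combination $P_\gamma$ of these $e_z$ with $P_\gamma(x)=x^\gamma+O(|x|^k)$. Then $P_\gamma^\theta$ is bounded, and
\[
P_\gamma^\theta(x)=m_\gamma x^\gamma+O(|x|^k),\qquad m_\gamma=\frac1n\sum\nolimits_j(\sqrt n\,\theta_j)^{|\gamma|}\ge\Lambda^{-k}.
\]
Taylor's formula inside the unit ball and the growth bound outside it give
\[
\Big\|F(x)-\sum_{|\gamma|<k}\frac{\partial^\gamma F(0)}{\gamma!\,m_\gamma}P^\theta_\gamma(x)\Big\|\le C\psi_k(x).
\]
Apply $\ell_n$, using~\eqref{eq:trig} for the sum and the bounds on $\psi_k$ for the remainder.
\end{proof}

The term $n^{1-k/2}$ can be absorbed, because a non-Gaussian state cannot be too close to its Gaussification.

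\begin{lemma}\label{lem:poly}
There is an even $k\ge4$ such that $n^{k/2-1}\delta_n\to\infty$.
\end{lemma}

\begin{proof}
Suppose not. Then for each even $k\ge4$ the sequence $n^{k/2-1}\delta_n$ has a bounded subsequence. Lemma~\ref{lem:test} with equal weights gives
\[
\E\big[|X|^k;|X|^2\le n\big]\le n^{k/2}\,\E\psi_k(X/\sqrt n)\le C\big(n^{k/2-1}\delta_n+1\big),
\]
so all moments of $X$ are finite. If they first differed from those of $Z$ at order $d$, Taylor's formula would give $\delta_n\asymp n^{1-d/2}$, contradicting our supposition for $k>d$. So all moments agree. A Gaussian law is determined by its moments, hence $q_\rho=q_\tau$ and $\rho=\tau$, contrary to (A).
\end{proof}

Fix this $k$ from now on. For large $n$ and all $k$-admissible $F$, the last two lemmas yield
\begin{equation}\label{eq:key}
\|\ell_n(F)\|\le C\delta_n,\qquad\mathcal E(n)\le C\delta_n,\qquad\varepsilon(\theta)\ge c\,\delta_n .
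\end{equation}
The first two bounds use equal weights. For the third, apply Lemma~\ref{lem:test} to a fixed multiple of $e_z$ and note that $\delta_n\le e^{1/2}\sup_{|z|\le1}|\ell_n(e_z)|$.

Put $f_j(z)=\chi_\rho(\theta_jz)$, $g_j(z)=\chi_\tau(\theta_jz)$ and $h_j=f_j-g_j$.

\begin{lemma}\label{lem:diff}
For large $n$ and all $j,z$, we have $\|h_j\|_{z,1}\le C(1+|z|)^{k+2}\,\delta_n/n$.
\end{lemma}

\begin{proof}
Suppose first that $|z|\le\sqrt n$. By~\eqref{eq:basic},
\[
h_j(z+\zeta)e^{-|\zeta|^2/2}=(\hat q_\rho-\hat q_\tau)\big(\theta_j(z+\zeta)\big)\,\hat\phi(\zeta),
\qquad\hat\phi(\zeta):=e^{\theta_j^2|z+\zeta|^2/2-|\zeta|^2/2}.
\]
Since $\theta_j|z|\le\Lambda$, and $\theta_j^2\le1/2$ for large $n$, the function $\phi$ stays in a bounded subset of the Schwartz space. Define
\[
F(x)=e_z(\sqrt n\,\theta_jx)\;\phi(\,\cdot-\sqrt n\,\theta_jx)\ \in\ L^1\big(\CC^m,(1+|y|)^2dy\big).
\]
Then $h_j(z+\zeta)e^{-|\zeta|^2/2}$ is the Fourier transform of $\ell_n(F)/n$. The function $F/(C(1+|z|)^k)$ is $k$-admissible, so~\eqref{eq:key} gives the claim.

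If $|z|>\sqrt n$, Lemma~\ref{lem:aff} bounds both $\|f_j\|_{z,\theta_j^2}$ and $\|g_j\|_{z,\theta_j^2}$ by $C(1+|z|)^2$. This suffices, because $1\le|z|^kn^{-k/2}\le|z|^k\delta_n/n$ for large $n$ by Lemma~\ref{lem:poly}.
\end{proof}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $\Delta=\rho^{\boxplus\theta}-\tau$, and let $L$ be the sum in~\eqref{eq:lead}. Since $\prod_jg_j=\chi_\tau$, we have $\chi_L=\sum_jh_j\prod_{i\ne j}g_i$. Telescoping once, and then once more, gives
\[
\chi_\Delta=\sum_jh_j\prod_{i<j}f_i\prod_{i>j}g_i,\qquad
\chi_\Delta-\chi_L=\sum_{i<j}h_ih_j\prod_{l<i}f_l\prod_{l>i,\ l\ne j}g_l .
\]
Apply~\eqref{eq:alg}, Lemma~\ref{lem:diff}, and Lemma~\ref{lem:prod} with $K=2k+2m+7$. We get
\[
\|\chi_\Delta\|_{z,3}\le C\delta_n(1+|z|)^{-2m-3},\qquad
\|\chi_\Delta-\chi_L\|_{z,3}\le C\delta_n^2(1+|z|)^{-2m-3}.
\]
Lemma~\ref{lem:synth} now proves~\eqref{eq:lead} and the upper bound in~\eqref{eq:main}.

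For the lower bound let $|z|\le1$. Then $h_j(z)=O(\delta_n/n)$ and $\hat q_\tau(\theta_jz)=1+O(1/n)$, so
\[
\frac{\chi_L(z)}{\chi_\tau(z)}=\sum_j\frac{(\hat q_\rho-\hat q_\tau)(\theta_jz)}{\hat q_\tau(\theta_jz)}
=\sum_j(\hat q_\rho-\hat q_\tau)(\theta_jz)+O(\delta_n/n).
\]
We also have $\chi_\Delta-\chi_L=O(\delta_n^2)$, $\delta_n\to0$ and $\varepsilon(\theta)\ge c\delta_n$. Hence, for large $n$,
\begin{equation}\label{eq:low}
\|\Delta\|_1\ge\sup_{|z|\le1}|\chi_\Delta(z)|\ge c\,\delta_n .
\end{equation}
To pass to the operator norm, let $P=1_{H\le R}$. Then
\[
\|\Delta\|_1\le\|P\Delta P\|_1+2\|(1-P)\Delta\|_1\le(\tr P)\,\|\Delta\|_\infty+2R^{-1/2}\|\Delta\|_\W .
\]
For a sufficiently large fixed $R$, the last term is at most half the lower bound in~\eqref{eq:low}. Thus $\|\Delta\|_p\ge\|\Delta\|_\infty\ge c\delta_n$.
\end{proof}

\section{Exact rate in relative entropy: Proofs}\label{sec:ent}

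Here $\rho$ is in reduced Williamson form. We use the Hilbert norm $\|A\|_\tau^2=\sum_{\kk,\lv}|\bra\kk A\ket\lv|^2/t_\kk$.

\subsection{A stability bound for the relative entropy}

Continuity bounds for the entropy lose a logarithm, which would spoil a two-sided estimate. The next lemma loses a constant factor instead.

\begin{lemma}\label{lem:stab}
\textup{(a)} Let $\sigma,\sigma'$ be positive trace class operators with $\|\sigma\|_\infty\le3$. If $\sigma-\sigma'=A+B$ with $A,B$ self-adjoint, then
\[
D(\sigma\|\tau)\le8D(\sigma'\|\tau)+8\|A\|_\tau^2+C\|B\|_\W ,
\]
where $C$ depends only on $\tau$.

\textup{(b)} If $0\le\Pi\le2\Pi'$ are trace class, then $D(\tau+\Pi\|\tau)\le4D(\tau+\Pi'\|\tau)$.
\end{lemma}

\begin{proof}
Compress all operators by $1_{H\le R}$. This does not increase the two norms, and the relative entropies are recovered as $R\to\infty$. So we may work in finite dimension. For $\omega>0$ consider the Kubo--Mori inner product on self-adjoint matrices,
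\[
\langle U,V\rangle_\omega=\int_0^\infty\tr\big[U(\omega+r)^{-1}V(\omega+r)^{-1}\big]dr=\frac{d}{dt}\Big|_{t=0}\tr[U\log(\omega+tV)] .
\]
The form $\langle U,U\rangle_\omega$ is decreasing in $\omega$ and homogeneous of degree $-1$. Also $\langle U,U\rangle_\tau\le\|U\|_\tau^2$, because $\frac{\log x-\log y}{x-y}\le\frac12(\frac1x+\frac1y)$.

Put $\Delta=\sigma-\tau$ and $\omega_t=\tau+t\Delta$. Taylor's formula gives
\begin{equation}\label{eq:KM}
D(\sigma\|\tau)=\int_0^1(1-t)\,\langle\Delta,\Delta\rangle_{\omega_t}\,dt .
\end{equation}
The integrand is non-increasing, since $\omega_t/(1-t)=\tau+\frac t{1-t}\sigma$ increases. Let $\omega=\omega_{1/2}$ and $Y=\log\omega-\log\tau$. It follows that $D(\sigma\|\tau)\le2I$, where
\[
I:=\int_0^{1/2}\langle\Delta,\Delta\rangle_{\omega_t}\,dt=\tr[\Delta Y]=2D(\omega\|\tau)+2D(\tau\|\omega).
\]
We split $\Delta=(\sigma'-\tau)+A+B$ in $\tr[\Delta Y]$. For the first piece,
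\[
\tr[(\sigma'-\tau)Y]=D(\sigma'\|\tau)-D(\sigma'\|\omega)+D(\tau\|\omega)\le D(\sigma'\|\tau)+I/2 .
\]
For the second, $\omega_t\ge\tau/2$ on $[0,1/2]$, so the Cauchy--Schwarz inequality gives
\[
\tr[AY]=\int_0^{1/2}\langle A,\Delta\rangle_{\omega_t}\,dt\le\|A\|_\tau\sqrt I\le\|A\|_\tau^2+I/4 .
\]
For the third, $\tau/2\le\omega\le2$ and operator monotonicity of the logarithm give
\[
-\log2\le Y\le\log2-\log\tau\le C(1+H).
\]
Hence $\tr[BY]\le C\|B\|_\W$. Adding up, $I/4\le D(\sigma'\|\tau)+\|A\|_\tau^2+C\|B\|_\W$, which proves (a).

For (b), let $\Pi_t$ run along the segment from $\Pi$ to $2\Pi'$. The derivative of $D(\tau+\Pi_t\|\tau)$ is $\tr[(2\Pi'-\Pi)(\log(\tau+\Pi_t)-\log\tau)]\ge0$. So it suffices to treat $\Pi=2\Pi'$. That case follows from~\eqref{eq:KM} and $\langle2\Pi',2\Pi'\rangle_{\tau+2t\Pi'}\le4\langle\Pi',\Pi'\rangle_{\tau+t\Pi'}$.
\end{proof}

We need two estimates for displaced thermal states. Let $\tau'$ be thermal with mean photon numbers $N_j'\in[N_j/2,N_j]$. Then, uniformly in $\tau'$,
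\begin{equation}\label{eq:disp}
\|\tau'[x]\|_\W\le C(1+|x|^2),\qquad\|\partial_x^\gamma\tau'[x]\|_\tau\le C_\gamma e^{C|x|^2}.
\end{equation}
The first is the mean value of $1+H$. For the second, write $\tau'[x]=\int p(y-x)\ket y\bra y\,dy$, with $p(y)=\prod_j(\pi N_j')^{-1}e^{-|y_j|^2/N_j'}$. Then differentiate under the integral, using
\[
|\partial^\gamma p(y)|\le C_\gamma\,e^{-\frac34\sum_j|y_j|^2/N_j},\qquad
\big\|\ket y\bra y\big\|_\tau=C\,e^{\frac12\sum_j|y_j|^2/N_j}.
\]

\subsection{The two-sided estimate and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
For equal weights, the leading term $L$ in~\eqref{eq:lead} satisfies
\[
\chi_L(z)=n(\hat q_\rho-\hat q_\tau)(z/\sqrt n)\;e^{|z|^2/(2n)}\chi_\tau(z)^{1-1/n}.
\]
For large $n$, the product of the last two factors is the characteristic function of the thermal state $\tau'$ with $N_j'=N_j-(N_j+1)/n$. Hence $L=\ell_n(x\mapsto\tau'[x])$.

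Define $\Pi_n'$ as in~\eqref{eq:J} with $\tau'[X/\sqrt n]$ in place of $\tau[X/\sqrt n]$, and let $J_n'=D(\tau+\Pi_n'\|\tau)$. Both $\Pi_n$ and $\Pi_n'$ have trace at most $\mathcal E(n)$, which tends to zero. Splitting at $|x|=1$ gives
\[
L=A+\Pi_n'-n\,\E\big[\tau'[Z/\sqrt n];|Z|^2>n\big],\qquad A=\ell_n\big(x\mapsto\tau'[x]\,1_{|x|\le1}\big).
\]
By~\eqref{eq:disp} and~\eqref{eq:key}, $\|A\|_\tau\le C\delta_n$. The term involving $Z$ is exponentially small in $\|\cdot\|_\W$, so it is $O(\delta_n^2)$ by Lemma~\ref{lem:poly}. With~\eqref{eq:lead} we obtain
\[
\rho^{\boxplus n}-(\tau+\Pi_n')=A+B,\qquad\|A\|_\tau^2+\|B\|_\W\le C\delta_n^2 .
\]
Write $D_n=D(\rho^{\boxplus n}\|\tau)$. Lemma~\ref{lem:stab}(a), used in both directions, gives $D_n\le8J_n'+C\delta_n^2$ and $J_n'\le8D_n+C\delta_n^2$. Pinsker's inequality and~\eqref{eq:main} give $D_n\ge c\delta_n^2$. Thus $D_n\asymp\delta_n^2+J_n'$.

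It remains to replace $J_n'$ by $J_n$. The eigenvalues of $\tau'$ satisfy $(1-C/n)^{|\kk|}\le t_\kk'/t_\kk\le(1-1/n)^{-m}$, where $|\kk|=\sum_jk_j$. For large $n$ it follows that
\[
\tau'\le2\tau,\qquad\tau'':=\tau\,1_{H\le\sqrt n}\le2\tau' .
\]
The first inequality and Lemma~\ref{lem:stab}(b) give $J_n'\le4J_n$. Define $\Pi_n''$ using $\tau''$, so that $\Pi_n''\le2\Pi_n'$. The operator $\tau-\tau''$ is positive and Fock diagonal, so $\|(\tau-\tau'')[x]\|_\W\le Ce^{-c\sqrt n}(1+|x|^2)$. Hence $\|\Pi_n-\Pi_n''\|_\W\le Ce^{-c\sqrt n}\le C\delta_n^2$. Both parts of Lemma~\ref{lem:stab} now give $J_n\le32J_n'+C\delta_n^2$. This proves~\eqref{eq:ent}.

For the upper bound in~\eqref{eq:Jbounds}, split $\Pi_n=A+B$ according to whether $|X|^2\le nR$ or $|X|^2>nR$. By~\eqref{eq:disp}, $\|A\|_\tau\le Ce^{CR}\mathcal E(n)$ and $\|B\|_\W\le C\mathcal E(nR)$. Apply Lemma~\ref{lem:stab}(a) with $\sigma'=\tau$.

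For the lower bound, perform heterodyne detection and use the scalar inequality $u\log(u/v)-u+v\ge uy-v(e^y-1)$. Taking $Z$ independent of $X$, we obtain for every function $y\ge0$ with $\E e^{y(Z)}<\infty$
\[
J_n\ge n\,\E\big[y(X/\sqrt n+Z);|X|^2>n\big]-\E\big[e^{y(Z)}-1\big].
\]
Choose $y(x)=c|x|^21_{|x|^2>R}$, with $c$ so small that $\E e^{2c|Z|^2}<\infty$. The last expectation is then at most $Ce^{-cR}$. By symmetry of $Z$, we have $|x+Z|\ge|x|$ with probability at least $1/2$ for each $x$. So the first term is at least $\frac c2\mathcal E(nR)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
Integrating $q_\rho$ over the phases shows that the law of $|X|^2$ is a mixture of Gamma laws of shape $l+m$, with weights $\tr[\rho\,1_{H=l}]$. Chernoff's bound then gives
\begin{equation}\label{eq:tails}
\tr[\rho\,1_{H>2R}]-Ce^{-cR}\le\mathbb P(|X|^2>R)\le\tr[\rho\,1_{H>R/2}]+Ce^{-cR}.
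\end{equation}
So (a) is equivalent to the same tail bound for $|X|^2$. After integration by parts, it is equivalent to
\begin{equation}\label{eq:tailE}
\mathcal E(R)=O\big((R^{-1}\log R)^\eta\big).
\end{equation}
It implies $\E|X|^{2+\eta}<\infty$, so the derivatives in (b) exist. Given (a), Taylor's formula shows that (b) is equivalent to $\delta_n=O(n^{-\eta/2})$.

By~\eqref{eq:quad}, (a) is also equivalent to the same tail bound for the square of every quadrature. Hence (a) and (b) are unchanged by symplectic unitaries and by discarding vacuum modes, and we may assume reduced Williamson form.

If (a) and (b) hold, use~\eqref{eq:tailE} and the upper bound in~\eqref{eq:Jbounds} with $R=\epsilon\log n$ for a small fixed $\epsilon$. This gives $J_n=O(n^{-\eta})$, and~\eqref{eq:ent} gives the rate.

Conversely, the rate implies $\delta_n^2+J_n=O(n^{-\eta})$. The lower bound in~\eqref{eq:Jbounds}, with $R=K\log n$ for a large fixed $K$, gives $\mathcal E(Kn\log n)=O(n^{-\eta})$. Since $\mathcal E$ is monotone, \eqref{eq:tailE} follows. So (a) holds, and then so does (b).
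\end{proof}

\begin{ex}
Let $0<\eta<1$, and let $\rho$ be the one-mode state proportional to $\sum_l(l+1)^{-2-\eta}\ket l\bra l$. By~\eqref{eq:tails}, $\mathcal E(R)\asymp R^{-\eta}$. Since $X$ is symmetric, Taylor's formula for the cosine gives $\delta_n\le C\,\E\min\{|X|^2,|X|^4/n\}+C/n\le Cn^{-\eta}$. The reverse bound is in~\eqref{eq:key}. Choosing $R$ as in the last proof, we find
\[
\|\rho^{\boxplus n}-\rho_\G\|_1\asymp n^{-\eta},\qquad D(\rho^{\boxplus n}\|\rho_\G)\asymp(n\log n)^{-\eta}.
\]
Here $J_n$ dominates $\delta_n^2$, so it cannot be omitted from~\eqref{eq:ent}.
\end{ex}

\section{Convergence in R\'enyi divergence: Proofs}\label{sec:renyi}

Put $\lambda_j=e^{-s\beta_j/2}$. By~\eqref{eq:quad}, for every state $\sigma$,
\begin{equation}\label{eq:Psi}
\Psi_\sigma(\xi)=\int\exp\Big(2\operatorname{Re}(\xi\cdot\bar x)-\sum\nolimits_j\frac{|\xi_j|^2}{1-\lambda_j^2}\Big)\,q_\sigma(x)\,dx .
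\end{equation}
By~\eqref{eq:basic}, $q_{\rho^{\boxplus n}}$ is the density of the normalised sum of $n$ independent copies of $X$. Consequently
\begin{equation}\label{eq:Psin}
\Psi_{\rho^{\boxplus n}}(\xi)=\Psi_\rho(\xi/\sqrt n)^n .
\end{equation}
Since $s<1$, we also have $\Psi_\tau(\xi)\le e^{-c|\xi|^2}$.

\subsection{A transform for sandwiched operators}

For a bounded operator $T$ and $w=(u,v)\in\CC^m\times\CC^m$, define
\[
G_T(w)=\tr\big[T\,\D(u)\,\tau^s\,\D(v)^\dagger\big].
\]
Write $\tilde u_j=(\lambda_j^{-1}-\lambda_j)u_j$. For $\zeta\in\CC^{2m}$ put $\langle\zeta,x\rangle=\sum_{i=1}^{2m}\zeta_ix_i$, in the real coordinates of $x$.

\begin{lemma}\label{lem:G}
\textup{(a)} There are a complex-valued quadratic form $Q(w)$ and a real-linear map $\zeta(w)$ such that, whenever $T$ is bounded and $S=\tau^{s/2}T\tau^{s/2}$,
\[
G_T(w)=e^{Q(w)}\int e^{\langle\zeta(w),x\rangle}q_S(x)\,dx .
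\]
\textup{(b)} If this $S$ is a state, then $G_T(u,u)=\Psi_S(\tilde u)$ and $|G_T(u,v)|^2\le\Psi_S(\tilde u)\Psi_S(\tilde v)$.

\noindent\textup{(c)} If $T$ is Hilbert--Schmidt, then $\|T\|_1\le C\|G_T\|_{L^1}$.
\end{lemma}

\begin{proof}
For (a) it suffices to prove an operator identity that factorises over the modes, so take $m=1$. Put
\[
\xi=\frac{u-\lambda^2v}\lambda,\qquad\xi'=\frac{v-\lambda^2u}\lambda,\qquad Q=\lambda^2\bar uv-\frac{|u|^2+|v|^2}2-\xi\bar\xi' .
\]
We claim that
\begin{equation}\label{eq:opid}
\D(u)\,\lambda^{2H}\,\D(v)^\dagger=e^{Q}\int e^{\xi\bar x+\bar\xi'x}\;\lambda^H\ket x\bra x\lambda^H\,\frac{dx}\pi .
\end{equation}
The integral converges in trace norm, since $\|\lambda^H\ket x\|^2=e^{-(1-\lambda^2)|x|^2}$. Take matrix elements between $e^{|y|^2/2}\bra y$ and $e^{|y'|^2/2}\ket{y'}$. The left side gives
\[
\exp\Big(-\tfrac12(|u|^2+|v|^2)+u\bar y+\bar vy'+\lambda^2(\bar y-\bar u)(y'-v)\Big).
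\]
By a Gaussian integral, the right side gives $\exp\big(Q+(\xi+\lambda y')(\bar\xi'+\lambda\bar y)\big)$. The exponents agree, which proves~\eqref{eq:opid}. Since $\tau^{s/2}$ is a multiple of $\lambda^H$, taking the trace against $T$ proves (a).

For $u=v$ we have $\xi=\xi'=\tilde u$ and $Q=-\sum_j|\tilde u_j|^2/(1-\lambda_j^2)$, so the first part of (b) is~\eqref{eq:Psi}. The second part is the Cauchy--Schwarz inequality: $T\ge0$, and $G_T(u,v)$ is the Hilbert--Schmidt product of $T^{1/2}\D(v)\tau^{s/2}$ and $T^{1/2}\D(u)\tau^{s/2}$.

For (c), apply the quantum Plancherel identity $\int\chi_U\overline{\chi_V}=\pi^m\tr[UV^\dagger]$ in each of the variables $u,v$. First for operators of finite rank, and then by continuity, it gives
\[
\int G_T\,\overline{G_{T'}}\,dw=\pi^{2m}\,\|\tau^s\|_2^2\,\tr[TT'^\dagger].
\]
Now take the supremum over finite rank contractions $T'$, for which $|G_{T'}|\le\tr\tau^s$.
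\end{proof}

\subsection{The criterion and the asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Define $T_n$, when it exists, by $\rho^{\boxplus n}=\tau^{s/2}T_n\tau^{s/2}$. Let $T_\infty=\tau^{1/\alpha}$. Note that $\|T_\infty\|_\alpha=\|\tau^s\|_{1/s}=1$ and $\tr[T_n\tau^s]=\tr[T_\infty\tau^s]=1$.

\smallskip\noindent\emph{Necessity.} Under (i), $\|T_n\|_\alpha\to1$, while $\|T_n+T_\infty\|_\alpha\ge2$ by H\"older's inequality. The Schatten class of index $\alpha$ is uniformly convex~\cite{McC}, so $\|T_n-T_\infty\|_\alpha\to0$. For $\xi\ne0$, equation~\eqref{eq:Psin}, Lemma~\ref{lem:G}(b) and H\"older's inequality give
\[
\Psi_\rho(\xi)^n=\Psi_{\rho^{\boxplus n}}(\sqrt n\,\xi)\le\Psi_\tau(\sqrt n\,\xi)+\|T_n-T_\infty\|_\alpha\longrightarrow0 .
\]
Hence $\Psi_\rho(\xi)<1$. Next fix any $n$ with $\|T_n\|_\alpha<\infty$. Jensen's inequality and the identity $\int\tau^{(s)}[u]\,du=\pi^m\cdot1$ give
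\[
\int G_{T_n}(u,u)^\alpha\,du\le C\int\tr\big[T_n^\alpha\,\tau^{(s)}[u]\big]\,du=C\pi^m\tr T_n^\alpha<\infty .
\]
Thus $\Psi_\rho\in L^{n\alpha}$, and (ii) holds.

\smallskip
Now assume (ii). We prove~\eqref{eq:renyi}, which implies (i). By~\eqref{eq:Psi}, the Laplace transform of $X$ is finite everywhere. So $\Psi_\rho$ is continuous, and the cumulant series of $X$ converges near $0$. The order $d$ exists because $X$ is not Gaussian.

\smallskip\noindent\emph{Step 1: $T_n$ is trace class for large $n$.} Integrate~\eqref{eq:Psi} in $\xi$, and then in $x$ using polar coordinates. Tonelli's theorem gives, for any state $\sigma$,
\[
\int\Psi_\sigma\,d\xi=C\int e^{\sum_j(1-\lambda_j^2)|x_j|^2}q_\sigma(x)\,dx=C'\sum\nolimits_\kk t_\kk^{-s}\bra\kk\sigma\ket\kk .
\]
For $\sigma=\rho^{\boxplus n}$ with $n\ge p$, the left side is finite. The positive semidefinite matrix $(t_\kk t_\lv)^{-s/2}\bra\kk\rho^{\boxplus n}\ket\lv$ therefore defines a trace class operator $T_n$.

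For a compact $T$, the function $G_T(u,u)=\tr[T\,\tau^s[u]]$ tends to $0$ at infinity. This is clear for finite Fock matrices, and follows in general by approximation in norm. Hence $\Psi_\rho$ vanishes at infinity. Together with (ii), this gives
\begin{equation}\label{eq:gap}
\sup_{|\xi|\ge r}\Psi_\rho(\xi)<1\qquad\text{for every }r>0 .
\end{equation}

\smallskip\noindent\emph{Step 2: expansion of $T_n$ in trace norm.} Define the self-adjoint operators
\[
A_n=\sum_{d\le|\gamma|<2d-2}n^{1-|\gamma|/2}\,\frac{\kappa_\gamma}{\gamma!}\,\partial_x^\gamma\tau[x]\Big|_{x=0},\qquad Y_n=\tau^{-s/2}A_n\tau^{-s/2}.
\]
Each derivative is a combination of iterated commutators of $\tau$ with the $a_j$ and $a_j^\dagger$. So $\tr A_n=0$, the Fock matrix of $Y_n$ vanishes outside a band of fixed width, and
\begin{equation}\label{eq:band}
|\bra\lv Y_n\ket\kk|\le Cn^{1-d/2}(1+|\kk|)^{d}\,t_\kk^{1/\alpha}.
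\end{equation}
In the same way, $n^{d/2-1}Y_n\to Y:=\tau^{-s/2}A\tau^{-s/2}$ in trace norm. Displacing $\tau$ by $x$ multiplies the Laplace transform of its Husimi function by $e^{\langle\zeta,x\rangle}$. Hence Lemma~\ref{lem:G}(a) gives
\[
G_{Y_n}=G_{T_\infty}P_n,\qquad P_n(w)=\sum_{d\le|\gamma|<2d-2}n^{1-|\gamma|/2}\,\frac{\kappa_\gamma}{\gamma!}\,\zeta(w)^\gamma .
\]
For small fixed $\epsilon$ and $|w|\le\epsilon\sqrt n$, the same lemma gives $G_{T_n}=G_{T_\infty}e^{y}$, where $y$ is the corresponding series over all $|\gamma|\ge d$. In this region
\[
|y|\le Cn^{1-d/2}|w|^d\le C\epsilon|w|^2,\qquad|y-P_n|\le Cn^{2-d}|w|^{2d-2}.
\]
By Lemma~\ref{lem:G}(b), $|G_{T_\infty}(w)|\le e^{-c|w|^2}$. Using $|e^y-1-y|\le|y|^2e^{|y|}$ and taking $\epsilon$ small, we obtain
\[
|G_{T_n}-G_{T_\infty}(1+P_n)|\le Cn^{2-d}(1+|w|)^{2d}e^{-c|w|^2/2}\qquad(|w|\le\epsilon\sqrt n).
\]
Over $|w|>\epsilon\sqrt n$, the integral of $|G_{T_\infty}(1+P_n)|$ is exponentially small. So is that of $|G_{T_n}|$. Indeed, by Lemma~\ref{lem:G}(b) and~\eqref{eq:Psin} the latter is at most
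\[
n^{2m}\int_{|w|>\epsilon}\big(\Psi_\rho(\tilde u)\Psi_\rho(\tilde v)\big)^{n/2}\,du\,dv ,
\]
and we can use~\eqref{eq:gap} together with $\Psi_\rho\in L^p$. Put $B_n=T_\infty+Y_n$. Lemma~\ref{lem:G}(c) now yields
\begin{equation}\label{eq:Texp}
\|T_n-B_n\|_1=O(n^{2-d}).
\end{equation}

\smallskip\noindent\emph{Step 3: expansion of $\tr T_n^\alpha$.} Let $f(y)=|y|^\alpha$. By Klein's inequality for the convex function $f$,
\[
\tr[f'(B_n)(T_n-B_n)]\le\tr f(T_n)-\tr f(B_n)\le\tr[f'(T_n)(T_n-B_n)].
\]
Both $f'(B_n)$ and $f'(T_n)$ tend in operator norm to $f'(T_\infty)=\alpha\tau^s$, and $\tr[\tau^s(T_n-B_n)]=0$. By~\eqref{eq:Texp},
\begin{equation}\label{eq:small}
\tr f(T_n)-\tr f(B_n)=o(n^{2-d}).
\end{equation}
For $x>0$ let
\[
\varphi(x,y)=\frac{f(y)-f(x)-f'(x)(y-x)}{(y-x)^2},
\]
extended continuously to $y=x$. For $0<x\le1$ and $|y|\le2$ we have $0\le\varphi(x,y)\le Cx^{\min\{\alpha-2,0\}}$. This follows from homogeneity if $\alpha\le2$, and from boundedness of $f''$ on $[-2,2]$ if $\alpha\ge2$.

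Let $x_\kk=t_\kk^{1/\alpha}$. Since $(B_n-x_\kk)\ket\kk=Y_n\ket\kk$ and $\tr[\tau^sY_n]=0$,
\[
\tr f(B_n)-1=\sum\nolimits_\kk\bra\kk\,Y_n\,\varphi(x_\kk,B_n)\,Y_n\,\ket\kk .
\]
By~\eqref{eq:band}, $n^{d-2}$ times the $\kk$th term is at most $C(1+|\kk|)^{2d}\,t_\kk^{\min\{1,2/\alpha\}}$ for large $n$, and this bound is summable. Dominated convergence and~\eqref{eq:small} give
\[
n^{d-2}\big(\tr T_n^\alpha-1\big)\longrightarrow\sum_{\kk,\lv}\varphi(x_\kk,x_\lv)\,|\bra\kk Y\ket\lv|^2
=\frac\alpha2\sum_{\kk,\lv}\frac{x_\kk^{\alpha-1}-x_\lv^{\alpha-1}}{x_\kk-x_\lv}\,|\bra\kk Y\ket\lv|^2<\infty,
\]
where we symmetrised in $\kk$ and $\lv$. Substituting $x_\kk^{\alpha-1}=t_\kk^s$ and $\bra\kk Y\ket\lv=(t_\kk t_\lv)^{-s/2}\bra\kk A\ket\lv$ proves~\eqref{eq:renyi}. The limit is positive because $\chi_A$ is a nonzero polynomial times $\chi_\tau$, so $A\ne0$.
\end{proof}

\begin{ex}
Let $\rho=(1-\frac N2)\ket0\bra0+\frac N2\ket2\bra2$ in the Fock basis, with $0<N<\frac12$. With $t=|\xi|^2$, normal ordering gives
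\[
\Psi_\rho(\xi)=\big(1+Nt+Nt^2/4\big)e^{-N_st},\qquad N_s=\big((1+1/N)^s-1\big)^{-1}.
\]
This function is integrable. The function $t^{-1}\log(1+Nt+Nt^2/4)$ tends to $N$ at $0$, exceeds $N$ for small $t>0$, and vanishes at infinity. It therefore attains a maximum $N_*>N$, and (ii) is equivalent to $N_s>N_*$. As $\alpha$ increases from $1$ to $\infty$, $N_s$ decreases from $\infty$ to $N$. So there is a critical order $\alpha_*\in(1,\infty)$. For $1<\alpha<\alpha_*$ the divergence has the exact order $n^{-2}$, since here $d=4$. For $\alpha\ge\alpha_*$ it does not tend to zero.
\end{ex}

\section{Cascade of beam splitters: Proofs}\label{sec:cascade}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
We use two elementary facts from~\cite[Section VIII]{BDLR}. The first is that $\mathcal N^{\,n}_{\rho,\lambda^{1/n}}=\mathcal N_{\rho^{\boxplus\theta},\lambda}$ for the weights
\[
\theta_j^2=\frac{1-\lambda^{1/n}}{1-\lambda}\,\lambda^{(j-1)/n}.
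\]
The second is that $\|\mathcal N_{\sigma,\lambda}-\mathcal N_{\sigma',\lambda}\|_\diamond\le\|\sigma-\sigma'\|_1$ for all states $\sigma,\sigma'$. The ratio of any two of the $\theta_j^2$ lies in $[\lambda,1/\lambda]$, so $\theta$ is $\lambda^{-1/2}$-balanced. The upper bound therefore follows from Theorem~\ref{thm:norm}.

For the lower bound, feed the vacuum into both channels. The difference of the outputs has characteristic function $e^{-\lambda|z|^2/2}\chi_\Delta(\sqrt{1-\lambda}\,z)$, where $\Delta=\rho^{\boxplus\theta}-\tau$. The diamond distance is thus at least
\[
e^{-\lambda/(2(1-\lambda))}\sup_{|z|\le1}|\chi_\Delta(z)| ,
\]
which is at least $c\delta_n$ by~\eqref{eq:low}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDLR} S.~Becker, N.~Datta, L.~Lami and C.~Rouz\'e, Convergence rates for the quantum central limit theorem, \emph{Commun. Math. Phys.} 383 (2021); arXiv:1912.06129.
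\bibitem{BGM} S.~Beigi, M.~M.~Goodarzi and H.~Mehrabi, Optimal convergence rates in trace distance and relative entropy for the quantum central limit theorem, arXiv:2410.21998.
\bibitem{BM} S.~Beigi and H.~Mehrabi, Towards optimal convergence rates for the quantum central limit theorem, arXiv:2310.09812.
\bibitem{BCG13} S.~G.~Bobkov, G.~P.~Chistyakov and F.~G\"otze, Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem, \emph{Ann. Probab.} 41 (2013); arXiv:1104.3994.
\bibitem{BCG19} S.~G.~Bobkov, G.~P.~Chistyakov and F.~G\"otze, R\'enyi divergence and the central limit theorem, \emph{Ann. Probab.} 47 (2019); arXiv:1608.01805.
\bibitem{CE} E.~T.~Campbell and J.~Eisert, Gaussification and entanglement distillation of continuous variable systems: a unifying picture, \emph{Phys. Rev. Lett.} 108 (2012); arXiv:1107.1406.
\bibitem{CH} C.~D.~Cushen and R.~L.~Hudson, A quantum-mechanical central limit theorem, \emph{J. Appl. Probab.} 8 (1971), 454--469.
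\bibitem{GR} L.~Gao and C.~Rouz\'e, Complete entropic inequalities for quantum Markov chains, \emph{Arch. Ration. Mech. Anal.} 245 (2022).
\bibitem{GH} K.~Gr\"ochenig and C.~Heil, Modulation spaces and pseudodifferential operators, \emph{Integral Equations Operator Theory} 34 (1999).
\bibitem{Hall} P.~Hall, \emph{Rates of Convergence in the Central Limit Theorem}, Pitman, 1982.
\bibitem{Ibr} I.~A.~Ibragimov, On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables, \emph{Theory Probab. Appl.} 11 (1966).
\bibitem{Jen} A.~Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces, \emph{Ann. Henri Poincar\'e} 19 (2018).
\bibitem{Lin} G.~Lindblad, Expectations and entropy inequalities for finite quantum systems, \emph{Commun. Math. Phys.} 39 (1974); Completely positive maps and entropy inequalities, \emph{ibid.} 40 (1975).
\bibitem{McC} C.~A.~McCarthy, $c_p$, \emph{Israel J. Math.} 5 (1967).
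\bibitem{MLW} H.~Mehrabi, L.~Lami and M.~M.~Wilde, Central limit theorem for bosonic quantum channels, arXiv:2605.16782.
\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, \emph{J. Math. Phys.} 54 (2013).
\bibitem{Nis} T.~Nishiyama, A tight lower bound for the Hellinger distance with given means and variances, preprint, 2020.
\bibitem{Roz} L.~V.~Rozovskii, On the accuracy of the remainder term estimation in the central limit theorem, \emph{Teor. Veroyatnost. i Primenen.} 23 (1978), 744--761.
\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, \emph{Commun. Math. Phys.} 331 (2014).
\end{thebibliography}

\end{document}
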